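# A Tunneling Bottleneck in Quantum Annealing of the Hopfield Model with Many Memories at Small Load

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider coherent quantum annealing of the transverse field Hopfield model with $N$ qubits and $p$ random binary patterns, where $p$ is large and the load $p/N$ is below a small constant. We prove that, with high probability, a linear anneal of duration $(N/p)^{C}\ll T\le \exp(cN^{1/4}p^{3/4})$ ends more than $p$ above the ground state energy and more than $p$ spin flips away from every memory. The bound extends to slow monotone schedules. At a fixed small load the lower restriction on $T$ is not needed: the linear anneal leaves an extensive residual energy for all times up to an exponential in $N$. The minimal gap in the even sector is at most $\exp(-cN^{1/4}p^{3/4})$, so polynomial gaps are typically lost once $p$ exceeds a constant. The proof uses virial inequalities to follow the Schrödinger evolution into the spin glass phase, and assumes no spectral gap.

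## I. Introduction

The Hopfield model [1] stores $p$ binary patterns as low energy states of $N$ spins. It is both the standard model of associative memory and a spin glass with adjustable frustration [2]. Its transverse field version is

$$H_\Gamma=H_z-\Gamma X,\qquad H_z=-\frac1{2N}\sum_{i\ne j}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu\,\sigma_i^z\sigma_j^z,\qquad X=\sum_{i=1}^N\sigma_i^x, \tag{1}$$

where the $\xi_i^\mu$ are independent uniform signs. Nishimori and Nonomura obtained its phase diagram by the replica method [3]. Because the patterns locate its lowest states, it is a natural test of whether quantum annealing can optimize a frustrated two-body Hamiltonian.

For dilute memories the accepted answer has been favorable. Knysh found tunneling bottlenecks for two Gaussian patterns, but argued that finitely many binary patterns produce none beyond the critical point [4]. Xie and Kamenev reduced the binary model with $p<\log_2N$ to coupled quartic oscillators, and obtained gaps of order $N^{-1/3}$ and an annealing time of order $N$ [5]. They left open the critical capacity $p_c$ at which this picture fails, suggesting logarithmic or algebraic growth with $N$. There are also signs of difficulty. A semiclassical study found resonances between different memories [6], and for $p\propto N$ replica theory predicts a first-order transition from the spin glass to the retrieval phase [3,7].

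Static information does not settle the dynamical question, since an anneal can leave the ground state and later return to it [8]. Rigorous obstructions are known for designed or unstructured cost functions [9], and for short times on graphs of bounded degree [10]. Metastable evolution can be controlled when the metastable region has its own gap [11], but no such gap is known in a spin glass. The gapless adiabatic theorem of Ref. [12] follows a smooth eigenprojection and gives no control uniform in $N$. We know of no earlier rigorous superpolynomial bound on the annealing dynamics of (1).

Here we prove such a bound for all large $p\le\alpha_0N$, where $\alpha_0$ is a small constant. Slow monotone anneals typically fail up to the time $\exp(cN^{1/4}p^{3/4})$. At a fixed small load, linear anneals fail at every speed up to an exponentially long time. In particular $p_c$, understood as the capacity beyond which the minimal gap is typically not polynomial, is bounded independently of $N$.

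The mechanism can be read from the quartic potential of Ref. [5]. Its quadratic part is diagonal in the eigenbasis of the pattern overlap matrix, whereas its quartic part is simple in the pattern basis. For large $p$ these bases are very different. The system first orders along directions spread over many patterns. It is then separated from the memories by a barrier of height of order $p$.

The main task is to show that the evolving state stays below this barrier. We prove that its energy falls almost as fast as the bottom of the spin glass valley, whatever level crossings occur there. The method adapts positive commutator estimates from scattering theory [13] and the convex virial weights of Morawetz [14].

Section II states the results and a general criterion for bounding the energy. Sections III, IV and V apply it in the paramagnetic, spin glass and retrieval regions. Section VI treats short anneals, and Section VII discusses what remains open. The general lemmas are proved in the appendices.

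## II. The Annealing Problem

The state evolves by

$$i\partial_t\psi=H(s(t))\psi,\qquad H(s)=sH_z-(1-s)X,\qquad \psi(0)=|+\rangle^{\otimes N}. \tag{2}$$

A *schedule* is a nondecreasing $C^2$ function with $s(0)=0$ and $s(T)=1$. Its speed is

$$v=\max_t\dot s+\int_0^T|\ddot s|\,dt , \tag{3}$$

which equals $1/T$ for the linear schedule.

Let $P_K$ be the probability that a final measurement gives $H_z\le -N/2+Kp$. A configuration within $n$ flips of some $\pm\xi^\mu$ has $H_z\le -N/2+2n+p/2$. Hence, with probability at least $1-P_K$, the outcome has residual energy above $(K-1)p$ and is more than $(K-1)p/2$ flips from every $\pm\xi^\mu$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For every $K\ge1$ there are $\alpha_0,c>0$ and a sequence $\delta_p\to0$, independent of $N$, such that for $p\le\alpha_0N$ the following hold with probability at least $1-\delta_p$ over the patterns.*

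*(a) Every schedule, even one depending on the patterns, satisfies*

$$P_K\le (N/p)^{C_0}\,v+e^{-c(Np)^{1/4}}+T\,e^{-2cN^{1/4}p^{3/4}}. \tag{4}$$

*(b) At some $\Gamma=1+O(\sqrt{p/N})$, the two lowest levels of $H_\Gamma$ with $\prod_i\sigma_i^x=1$ differ by at most $e^{-cN^{1/4}p^{3/4}}$.*

**Theorem 2.** *Fix $K\ge1$, a load $0<\alpha\le\alpha_0$, and a schedule $\bar s$ of duration one. Let $p=\lfloor\alpha N\rfloor$ and $s(t)=\bar s(t/T)$. Then the average of $P_K$ over the patterns tends to zero as $N\to\infty$, uniformly in $0<T\le\exp(c\alpha^{3/4}N)$.*

### A. Notation and the effective potential

Put $\alpha=p/N$, $\eta=\alpha^{1/2}$, $\hbar=\alpha^{1/4}$ and $\ell=\ln(1/\alpha)$. The number $\hbar$ will act as a semiclassical parameter.

Given $K$, we choose a large constant $L$, then a small $\theta_0$, then a small $\zeta$, and finally $\alpha_0$. Constants $C,c>0$ may depend on $K,L,\theta_0$ unless called absolute. Since $N\ge1/\alpha_0$, we may assume that $N$ is large.

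With $\xi_i=(\xi_i^1,\dots,\xi_i^p)$, define

$$m=\frac1N\sum_i\xi_i\sigma_i^z,\quad Y=\sum_i\xi_i\sigma_i^y,\quad \mathbf Q=\frac1N\sum_i\xi_i\xi_i^{\mathsf T},\quad h_i=\xi_i\cdot m-\alpha\sigma_i^z . \tag{5}$$

Then $H_z=-\frac N2|m|^2+\frac p2$, and the local field $h_i$ does not involve spin $i$. The letter $e$ denotes one of the $2p$ signed coordinate vectors of $\mathbb R^p$, except in exponentials.

Theorem 1 uses only the following properties of the patterns, proved in Appendix A.

**Lemma 1.** *With probability at least $1-\delta_p$ the following hold. The constants in (P1)–(P3) are absolute.*

*(P1) $\|\mathbf Q-1\|\le C\eta$. In particular $|m|\le2$ and $|Y|^2\le4N^2$.*

*(P2) For every $y\in\mathbb R^p$, the set $B(y)=\{i:|\xi_i\cdot y|>\ell|y|\}$ has at most $p$ elements. The sum of $(\xi_i\cdot y)^2$ over any $p$ sites is at most $2p\ell^2|y|^2$. Moreover,*

$$\frac1N\sum_{i\notin B(y)}(\xi_i\cdot y)^4=3|y|^4-2\sum_\mu y_\mu^4+O(\eta\ell^5|y|^4),\qquad \frac1N\sum_{i\notin B(y)}(\xi_i\cdot y)^6\le C|y|^6 .$$

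*(P3) For $|m|\le2$ and $0\le m_0\le1$,*

$$\frac1N\sum_i\min\big\{1,[(\xi_i\cdot m)^2-m_0^2]^2\big\}\ge c\,(|m|^2+m_0^2)\min_e|m-m_0e|^2 .$$

*(P4) At least $cp$ eigenvalues of $\mathbf Q$ exceed $1+(2-\theta_0/2)\eta$. For every $x$ and every set $I$ of at most $1/\zeta$ coordinates,*

$$x\cdot(\mathbf Q-1)x\le\eta\big[(2+\zeta)|x|^2-\tfrac23|x_I|^2\big].$$

Let $u_i=\xi_i\cdot y$ and $A\ge0$. Applying Cauchy–Schwarz separately on $B(y)$ and on its complement gives, for every vector $w$,

$$\frac1N\sum_i|\xi_i\cdot w|\min\{|u_i|,\,Au_i^2+|u_i|^3\}\le C|w|\,(A|y|^2+|y|^3+\alpha\ell^2|y|). \tag{6}$$

Let $\omega_i=\sqrt{\Gamma^2+h_i^2}$ and $d_i=1-(h_i\sigma_i^z+\Gamma\sigma_i^x)/\omega_i\ge0$, with $d_i=0$ when $\omega_i=0$. We have the exact decomposition

$$H_\Gamma=V+\sum_i\omega_id_i,\qquad V=\frac N2|m|^2-\frac p2-\sum_i\omega_i . \tag{7}$$

Thus $H_\Gamma\ge V$. Put $\tilde\omega_i=\sqrt{\Gamma^2+(\xi_i\cdot m)^2}$. The diagonal operator $V$ is close to the usual mean-field potential [3,4]:

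$$\Phi(m)=\frac{|m|^2}2-\frac1N\sum_i\tilde\omega_i,\qquad \Big|V-N\Phi+\frac p2\Big|\le p\min\Big\{1,\frac{C(|m|+\alpha)}\Gamma\Big\}. \tag{8}$$

Completing the square gives, for any $\omega>0$,

$$2\omega\,\Phi=-\Gamma^2-\omega^2+m\cdot(\omega-\mathbf Q)m+\Sigma_\omega,\qquad \Sigma_\omega=\frac1N\sum_i(\tilde\omega_i-\omega)^2 . \tag{9}$$

### B. Tunneling and the virial identity

The next two lemmas are proved in Appendix B. The first is an estimate of Combes–Thomas type [15].

**Lemma 2.** *Let $H$ be the sum of a diagonal operator and $-\Gamma X$, with $0\le\Gamma\le2$. Let $W\le H$ be diagonal, and let $\|W\|,|E|\le N^2$. If a set $\mathcal B$ of configurations has Hamming distance at least $n$ from $\{W<E+p/100\}$, then*

$$\|1_{\mathcal B}\,1(H\le E)\|\le CN^2e^{-\eta n/20}.$$

A flip changes $\|m\|_\infty$ by at most $2/N$ and moves $m$ by $2\sqrt p/N$. A separation of order $\sqrt\eta$ in $\|m\|_\infty$ therefore gives the factor $e^{-cN^{1/4}p^{3/4}}$. A Euclidean separation $\sqrt\eta$ gives $e^{-c(Np)^{1/4}}$.

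Let $w:\mathbb R^p\to\mathbb R^p$ be a $C^2$ field. Norms of $w$ and its derivatives are suprema over $|m|\le2$. Taylor's formula for a flip is

$$w(m)-w\big(m-\tfrac2N\sigma_i^z\xi_i\big)=\tfrac2N\sigma_i^z(\nabla w)\xi_i+R_i,\qquad |R_i|\le 2pN^{-2}\|\nabla^2w\| . \tag{10}$$

Put $F_i=\Gamma\sigma_i^z-h_i\sigma_i^x$ and $F=\sum_i\xi_iF_i$, so that $i[H_\Gamma,Y]=2F$. The commutator $[\sigma_i^x,w]$ equals $\sigma_i^x$ times (10). Hence

$$\frac i2[H_\Gamma,w\cdot Y]=w\cdot F-\frac\Gamma N\sum_{\mu,\nu}Y_\nu(\partial_\nu w_\mu)Y_\mu-\frac{i\Gamma}2\sum_i\sigma_i^xR_i\cdot Y . \tag{11}$$

The expectation of the last term has modulus at most $\Gamma\alpha\|\nabla^2w\|\langle|Y|^2\rangle^{1/2}$. If $w$ is the gradient of a convex function, the double sum is a nonnegative operator.

**Lemma 3.** *Let $\Gamma,\omega\in[\frac12,2]$, $|w|\le1$ and $\|\nabla w\|\le1/\eta$. In any state,*

$$\Big|N\langle w\cdot\nabla\Phi\rangle-\frac\Gamma{\omega^2}\,\mathrm{Re}\langle w\cdot F\rangle\Big|\le C\ell\,\mathcal W,\qquad \mathcal W=p+\sum_i\big\langle d_i+(\omega_i-\omega)^2\big\rangle , \tag{12}$$

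*with $C$ absolute. The factor $\ell$ can be dropped if $|\xi_i\cdot w|\le1$ everywhere for all $i$.*

### C. Following the energy without a gap

We write $\hat H(s)$ for one of two multiples of $H(s)$. It is either $-X+\lambda H_z$ with $\lambda=s/(1-s)\le1$, or $H_\Gamma$ with $\Gamma=(1-s)/s\le2$.

Call a density matrix *stationary at energy $E$* if it satisfies the following conditions.

* **(S1)** $\langle(\hat H-E)^2\rangle^{1/2}\le N\alpha^{10}$.
* **(S2)** $|\langle[\hat H,w\cdot Y]\rangle|\le N\alpha^{10}$ whenever $w,\nabla w,\nabla^2w$ are bounded by $1/\alpha$.
* **(S3)** Let $W\le\hat H$ be any diagonal operator with $\|W\|\le N^2$. Except with probability $N^{-100}$, the vector $m$ lies within $\sqrt\eta$ of a value it takes on $\{W\le E+p\}$.

When using (S3), we project the state onto the stated set. All operators involved have norm at most $N^{10}$. The resulting errors, and those from (S1) and (S2), are smaller than the error terms kept below and will be omitted.

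Fix a smooth nonincreasing function $f$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, such that $g=\sqrt{-(f^2)'}$ is smooth. We write $\epsilon_*$ for any bound having the form of the right side of (4).

**Lemma 4.** *On an interval of $s$, let $E(s)$ satisfy $|E|,|E'|,|E''|\le CN$, and put $S=(\hat H-E)/(N\alpha^{11})$. Let $\chi$ be a fixed diagonal projector such that, throughout the interval,*

$$\|[X,\chi]\,1(S\le1)\|\le N^Ce^{-cN^{1/4}p^{3/4}} . \tag{13}$$

*Put $\Pi=f(S)\chi f(S)$. Suppose that at each $s$, every stationary state of energy $E(s)$ supported in $\chi$ has $\langle\partial_s\hat H\rangle\le E'-N\alpha^5$. Then $\langle\psi|\Pi|\psi\rangle$ decreases by at most $\epsilon_*$ over the interval. If instead all these states have $\langle\partial_s\hat H\rangle\ge E'+N\alpha^5$, it increases by at most $\epsilon_*$.*

The proof is in Appendix C. It remains to construct suitable curves $E(s)$, which is a static problem.

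## III. Paramagnetic Case

Take $\omega=\Gamma$ in (9) and $m_0=0$ in (P3). For $|\Gamma-1|\le L\eta$ this gives $\Phi+\Gamma\ge c|m|^4-C\eta|m|^2$. Configurations with $V\le-\Gamma N+3p$, and hence stationary states with $E\le-\Gamma N+p$, therefore satisfy

$$|m|^2\le C\eta . \tag{14}$$

The same holds for $\hat H=-X+\lambda H_z$ with $\lambda\le1$ and $E\le-N+p$, because $\hat H\ge H_{\Gamma=1}-p/2$.

For either kind of state, with $\lambda=1/\Gamma$ in the first case, put

$$\nu=\langle|m|^2\rangle/\alpha,\qquad \mathcal K=\langle|Y|^2\rangle/(Np).$$

The energy bound gives $\langle N-X\rangle\le Cp(1+\nu)\le CN\eta$. The real part of (11) with $w=m$ gives

$$p\mathcal K=p\nu-\lambda\sum_i\langle h_i^2\rangle+\lambda\sum_i\langle h_i^2(1-\sigma_i^x)\rangle .$$

By (P1), $\sum_ih_i^2\ge(1-C\eta)N|m|^2$. In the last sum, the sites with $|h_i|\le C\ell\sqrt\eta$ contribute at most $C\ell^2\eta\langle N-X\rangle$. The others lie in $B(m)$ and contribute at most $Cp\ell^2\eta$. Thus

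$$\mathcal K\le(1-\lambda)\nu+C\ell^2\eta(\nu+1). \tag{15}$$

Now let $\lambda\le1$. Since $[Nm_\mu,Y_\mu]=-2iX$, the uncertainty relation gives $\nu\mathcal K\ge\langle X/N\rangle^2\ge1-C\eta$. Together with (15), this yields first $\nu\ge1/2$ and then

$$\nu\ge(1-\lambda+\kappa)^{-1/2},\qquad\kappa=\ell^3\eta .$$

We have $\langle\partial_\lambda\hat H\rangle=\frac p2(1-\nu)$. The first alternative of Lemma 4 therefore applies, with $\chi=1$ and with margin $cp\kappa$, to the curve

$$E(\lambda)=-N+\frac{p\lambda}2+p\left(\sqrt{1-\lambda+2\kappa}-\sqrt{1+2\kappa}\right). \tag{16}$$

Initially $\langle\Pi\rangle=1$. We follow this curve to $\Gamma=1/\lambda=1+(2-\theta_0)\eta$, where $E=-N-p/2+O(p\ell^{3/2}\hbar)$. At that time,

$$H_\Gamma\le-\Gamma N-\tfrac p2+p\hbar^{0.95}\quad\text{with probability at least }1-\epsilon_* . \tag{17}$$

## IV. Spin Glass Case

In this section we write

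$$\Gamma=1+(2-\theta)\eta,\qquad E=-\Gamma N-\tfrac p2+p\varepsilon,\qquad x=m/\sqrt\eta,\qquad r=|x|^2,$$

with $\theta_0\le\theta\le L+2$ and $-C\le\varepsilon\le1$. By (14), only $r\le C$ matters.

### A. The barrier

Define

$$U_2=\frac{x\cdot(\Gamma-\mathbf Q)x}{2\eta},\qquad U_4=\frac38r^2-\frac14\sum_\mu x_\mu^4,\qquad U=U_2+U_4 .$$

The term $U_4$ is the quartic interaction of Ref. [5]. Expand the square roots on the sites outside $B(m)$, and bound the remaining sites by (P2). Equations (8) and (9) then give

$$V=-\Gamma N-\tfrac p2+p\,[U+O(\hbar)],\qquad m\cdot\nabla\Phi=\alpha\,[2U_2+4U_4+O(\hbar)]. \tag{18}$$

Apply (P4) with $I=\{\mu:x_\mu^2>\zeta r\}$. It gives $U_2\ge-\frac{\theta+\zeta}2r+\frac13|x_I|^2$. Also $\sum_\mu x_\mu^4\le\|x\|_\infty^2|x_I|^2+\zeta r^2$ and $|x_I|^2\ge\|x\|_\infty^2-\zeta r$. Hence, for $\|x\|_\infty\le1$,

$$U\ge-\frac\theta2r+\frac38r^2+\frac{\|x\|_\infty^2}{12}-C\zeta\ \ge\ -\frac{\theta^2}6+\frac{\|x\|_\infty^2}{12}-C\zeta . \tag{19}$$

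Without that restriction, $U_4\ge r^2/8$ gives

$$U\ge-\frac{\theta^2}2+\frac{\|x\|_\infty^2}3-C\zeta . \tag{20}$$

Let $\chi$ project onto $\|x\|_\infty^2\le3/4$. Suppose that

$$\varepsilon\le-\frac{\theta^2}6+\frac1{100}. \tag{21}$$

By (19), the set $\{V<E+N\alpha^{11}+p/100\}$ then avoids the layer $\frac12\le\|x\|_\infty^2\le1$. The operator $[X,\chi]$ acts only on configurations adjacent to the surface $\|x\|_\infty^2=3/4$. Lemma 2 therefore gives (13).

### B. Stationary states

Put $\bar r=\langle r\rangle$. The identity $\Gamma X=-H_\Gamma-\frac N2|m|^2+\frac p2$ shows that a stationary state has

$$\frac1p\big\langle\partial_\theta(H_\Gamma+\Gamma N)\big\rangle=-\frac{\bar r}2+O(\hbar^2). \tag{22}$$

We thus need lower bounds on $\bar r$. The first bound below excludes states resting on the unstable point $x=0$. The third becomes sharp at the bottom of the valley.

**Lemma 5.** *Every stationary state in the above range satisfies:*

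*(i) $\bar r\ge\hbar^{0.9}$.*

*(ii) If $\varepsilon\le-\hbar^{0.95}$, then $\bar r\ge c|\varepsilon|^{4/5}$.*

*(iii) Fix $u_0>0$. If the state is supported in $\chi$ and $\varepsilon=-\theta^2u^4/6$ with $u_0\le u\le1$, then $\bar r\ge\frac23\theta u^3-o(1)$, uniformly as $\zeta,\alpha\to0$.*

*Proof.* Let $P$ be an orthogonal projector on $\mathbb R^p$, and set

$$a=\hbar^{1/2},\qquad G=\sqrt{|Px|^2+a},\qquad w=Px/G .$$

As a function of $m$, the field $w$ is the gradient of a convex function. It satisfies $|w|\le1$, $\|\nabla w\|\le(\eta a)^{-1/2}$ and $\|\nabla^2w\|\le C/(\eta a)$.

By (11) and (S2), $\mathrm{Re}\langle w\cdot F\rangle\ge-Cp\sqrt{\mathcal K}/a$. By (15), $\mathcal K\le C\ell^2(\bar r+\hbar^2)$. Equations (7), (9) and (18) give $\mathcal W\le Cp$ for $\omega=\Gamma$. Lemma 3 now yields

$$\frac\hbar\alpha\langle w\cdot\nabla\Phi\rangle\ge-\Delta,\qquad \Delta=C\ell\big(\hbar+\sqrt{\hbar\bar r}\big). \tag{23}$$

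Note that $\Delta=o(1)$ and $\Delta\le\max\{\bar r,\hbar^{0.9}\}$.

(i) Suppose that $\bar r<\hbar^{0.9}$. Let $P$ project onto the eigenvalues of $\mathbf Q$ above $1+(2-\theta_0/2)\eta$. Its rank is at least $cp$, and $\Gamma-\mathbf Q\le-\theta_0\eta/2$ on its range. The linear part of $\nabla\Phi$ is $(\Gamma-\mathbf Q)m/\Gamma$, and (6) bounds the rest. Thus

$$\frac\hbar\alpha\,w\cdot\nabla\Phi\le-c\,G|w|^2+C(r^{3/2}+\ell^2\hbar^2).$$

Since $r\le C$, comparison with (23) gives $\langle G|w|^2\rangle\le C\hbar^{0.9}$.

For the opposite bound, use (10) to write

$$\sum_\mu[Y_\mu,w_\mu]=\frac{2i}N\sum_i\sigma_i^x\,\xi_i\cdot(\nabla w)\xi_i+\sum_i\sigma_i^y\,\xi_i\cdot R_i .$$

The second sum has norm at most $Cp\hbar^{3/2}$. Replacing $\sigma_i^x$ by $1$ in the first changes its expectation by at most $C\hbar p/\sqrt{\eta a}$, because $\langle N-X\rangle\le CN\eta$. What remains has modulus

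$$2\langle\mathrm{tr}(\mathbf Q\nabla w)\rangle\ge cp\,\eta^{-1/2}\langle1/G\rangle\ge cp/\sqrt{\eta a},$$

by Jensen's inequality and $\bar r\le a$. On the other hand, Cauchy–Schwarz bounds the expectation of the commutator by $2(p/\eta)\sqrt{\mathcal K\langle|w|^2\rangle}$. Therefore

$$\langle G|w|^2\rangle\ge\sqrt a\,\langle|w|^2\rangle\ge c\hbar^{7/4}/\mathcal K\ge c\hbar^{0.85}/\ell^2 ,$$

a contradiction for small $\alpha$.

(ii) Take $P=1$. By (18) and (23),

$$\langle(2U_2+4U_4)/G\rangle\ge-\Delta-C\hbar\langle1/G\rangle .$$

For $j=G^{-1/2}$ we have $\mathrm{Re}(j^2H_\Gamma)=jH_\Gamma j+\frac12[j,[j,H_\Gamma]]$. The double commutator has norm at most $C\eta a^{-3/2}\le\hbar$. Now (S1) and $H_\Gamma\ge V$ give

$$\langle(U_2+U_4-\varepsilon)/G\rangle\le C\hbar\langle1/G\rangle .$$

Eliminate $U_2$, and use $U_4/G\le\frac38r^{3/2}$ and Jensen's inequality. This gives

$$\frac38\langle r^{3/2}\rangle+\Delta\ge\frac{|\varepsilon|-C\hbar}{\sqrt{\bar r+a}} . \tag{24}$$

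By (i), $\Delta\le\bar r$ and $a\le\bar r^{5/9}$. Hence $|\varepsilon|\le C\bar r^{23/18}$, which implies (ii).

(iii) Equation (19) gives $\frac38\langle r^2\rangle\le\frac\theta2\bar r-|\varepsilon|+o(1)$. Insert this and $\langle r^{3/2}\rangle^2\le\bar r\langle r^2\rangle$ in (24). With $\bar r=\frac23\theta\beta$, the result is

$$\beta^2(2\beta-u^4)\ge u^8-o(1).$$

The left side increases with $\beta$ wherever it is positive. At $\beta=u^3$ it equals $u^8[1-(1-u)^2]\le u^8$. Thus $\beta\ge u^3-o(1)$. ∎

### C. Crossing the window

Define a continuous curve $\varepsilon(\theta)$ in three pieces.

1. On $[\theta_0,2\theta_0]$, let $\varepsilon$ fall linearly from $\hbar^{0.95}$ to $-\hbar^{0.95}$.
2. On $[2\theta_0,3\theta_0]$, let $|\varepsilon|^{1/5}$ grow linearly until $\varepsilon=-\varepsilon_1$. Here $\varepsilon_1>0$ is a sufficiently small constant depending on $L$ and $\theta_0$.
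3. On $[3\theta_0,L+2]$, let $\varepsilon=-\theta^2u^4/6$ with $u=1-(\theta_1/\theta)^{1/4}$. Continuity fixes the constant $\theta_1<3\theta_0$.

On the first piece, $-\varepsilon'=2\hbar^{0.95}/\theta_0$. On the second, $-\varepsilon'\le5\varepsilon_1^{1/5}|\varepsilon|^{4/5}/\theta_0$. On the third,

$$-\varepsilon'=\frac\theta6(u^3+u^4)\le\frac\theta3u^3-c .$$

By (22) and the three parts of Lemma 5, the first alternative of Lemma 4 holds on each piece. Moreover, $\varepsilon+\theta^2/6\le(L+2)^2(3\theta_0)^{1/4}$ throughout. A small $\theta_0$ therefore ensures (21), and hence (13).

At $\theta=\theta_0$, equation (20) and Lemma 2 show that the states in (17) lie in $\chi$ up to an error $\epsilon_*$. It follows that

$$\langle\psi|\Pi|\psi\rangle\ge1-\epsilon_*\qquad\text{for all }\theta_0\le\theta\le L+2. \tag{25}$$

At the end of the window, where $\Gamma=1-L\eta$, define

$$E_*=-\tfrac N2(1+\Gamma^2)+C_2Kp ,$$

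with an absolute constant $C_2\ge1$ fixed in Section V. This energy corresponds to $\varepsilon=-L^2/2+C_2K+1/2$. Choose $L$ so large that this is below $-(L+2)^2/6-1$.

By (19), the set $\{V<E_*+p/100\}$ then lies in $\|x\|_\infty>1$. Lemma 2 gives $\|\Pi\,1(H_\Gamma\le E_*)\|\le\epsilon_*$. Since $0\le\Pi\le1$, equation (25) implies

$$\langle\psi|1(H_\Gamma\le E_*)|\psi\rangle\le\epsilon_*\qquad\text{at }\Gamma=1-L\eta . \tag{26}$$

*Proof of Theorem 1(b).* The ground state $\Omega$ of $H_\Gamma$ is unique, even and continuous in $\Gamma>0$. Apply (25) to the linear schedule with $T=N^{C_0+1}$. It shows that $\Pi\ne0$, so $\Omega$ lies in the range of $1(S\le1)$ throughout the window.

At $\theta_0$ we have $\|\chi\Omega\|\approx1$ by (20). At the other end, a product state aligned with one pattern has energy at most $-\frac N2(1+\Gamma^2)+\frac p2\le E_*$, so $\|\chi\Omega\|\approx0$.

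At some intermediate field, therefore, $\|\chi\Omega\|^2=1/2$. The even unit vector $(2\chi-1)\Omega$ is then orthogonal to $\Omega$. Its energy exceeds the ground energy by at most $2\|[H_\Gamma,\chi]\Omega\|$, and (13) completes the proof. ∎

## V. Retrieval Case

The state may still enter a memory well at a later time. We show that it cannot reach the bottom. Constants $C,c$ in this section are absolute.

Let $0\le\Gamma\le1-L\eta$ and $m_0=\sqrt{1-\Gamma^2}$, so that $m_0^2\ge L\eta$. Given $m$, choose $e$ to minimize $|m-m_0e|$, and put

$$y=m-m_0e,\qquad b=(\mathbf Q-1)e,\qquad e_i=\xi_i\cdot e=\pm1 .$$

Then $b\perp e$ and $|b|\le C\eta$, so $|m\cdot(\mathbf Q-1)m|\le C\eta(m_0|y|+|y|^2)$. For large $L$, equation (9) with $\omega=1$ and (P3) give

$$\Phi+\frac{1+\Gamma^2}2\ge\frac14\Sigma_1-C\alpha,\qquad \Sigma_1\ge cm_0^2|y|^2 . \tag{27}$$

Related bounds for the classical model are due to Bovier and Gayrard [16].

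Consider a stationary state of energy $E=-\frac N2(1+\Gamma^2)+kp$, with $1\le k\le C_2K$. By (7), (27) and (S3),

$$\langle|y|^2\rangle\le Ck\alpha/m_0^2,\qquad |y|\le C\sqrt{k\alpha}/m_0+\sqrt\eta\le c_0m_0 . \tag{28}$$

Here $c_0$ is any prescribed small constant, provided $L$ is large in terms of $K$. We claim that

$$\langle X\rangle\ge\Gamma N-Ckp\Big(\frac1{m_0}+\frac\eta{m_0^4}\Big). \tag{29}$$

Multiply $e$ and $b/(C\eta)$ by a smooth cutoff in $|y|/m_0$ that equals $1$ below $1/4$ and $0$ above $1/2$. This gives two fields admissible in (S2) and in Lemma 3. They are constant within one flip of each well in (28), and no flip connects different wells. We may therefore compute within each well, with $e$ and $b$ constant, and add the results. In particular, $\langle e\cdot F\rangle$ and $\langle b\cdot F\rangle$ vanish up to the omitted errors.

**Fields $\Gamma\le1/2$.** Put $\Delta_i=e_ih_i-m_0$ and $d_i^0=1-m_0e_i\sigma_i^z-\Gamma\sigma_i^x$. Direct substitution gives

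$$e\cdot F=-m_0(X-\Gamma N)-\Gamma Nb\cdot y+\Gamma p\,e\cdot m-\sum_i\Delta_i(\sigma_i^x-\Gamma),$$

$$\sum_id_i^0=H_\Gamma+\tfrac N2(1+\Gamma^2)-\tfrac p2+\tfrac N2|y|^2 .$$

The operator $\Delta_i$ does not involve spin $i$, and $\sigma_i^x-\Gamma$ has mean zero in the null vector of $d_i^0$. Thus $\pm\Delta_i(\sigma_i^x-\Gamma)\le C(\Delta_i^2+d_i^0)$. Also $\sum_i\Delta_i^2\le C(N|y|^2+p)$. By (28), $|\langle X\rangle-\Gamma N|\le Ckp$.

**Fields $\Gamma\ge1/2$.** Equations (7) and (27) give $\mathcal W\le Ckp$ for $\omega=1$. By Lemma 3,

$$\langle e\cdot\nabla\Phi\rangle=O(k\alpha),\qquad\langle b\cdot\nabla\Phi\rangle=O(\ell\eta k\alpha). \tag{30}$$

We have $\nabla\Phi=m-\frac1N\sum_i\xi_i\varphi(\xi_i\cdot m)$, where $\varphi(h)=h/\sqrt{\Gamma^2+h^2}$, and

$$\varphi(m_0e_i+u)=m_0e_i+\Gamma^2u-\tfrac32\Gamma^2m_0e_iu^2+O(\min\{u^2,|u|^3\}).$$

Put $z=y-b/m_0$. Using (P2) for the component along $e$, and (6) with $A=m_0$ for the component along $b$, we obtain

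$$e\cdot\nabla\Phi=m_0^2\,e\cdot y-\Gamma^2b\cdot y+\tfrac32\Gamma^2m_0|y|^2+O(|y|^3+m_0\eta|y|^2),$$

$$b\cdot\nabla\Phi=m_0^2\,b\cdot z+O(\alpha|y|+m_0\eta|y|^2).$$

The first equation eliminates $e\cdot y$ from $|m|^2-m_0^2=2m_0\,e\cdot y+|y|^2$:

$$|m|^2-m_0^2=\frac2{m_0}e\cdot\nabla\Phi-2\Gamma^2|z|^2-\frac{2\Gamma^2}{m_0}b\cdot z+O\Big(m_0^2|y|^2+\frac{|y|^3}{m_0}\Big).$$

Now $|y|^3/m_0\le2c_0|z|^2+C\alpha|y|/m_0^3$. For small $c_0$, the first part is absorbed by $-2\Gamma^2|z|^2$. The equation for $b\cdot\nabla\Phi$ controls $\langle b\cdot z\rangle$. With (28) and (30) we find

$$\langle|m|^2\rangle-m_0^2\le Ck\alpha\Big(\frac1{m_0}+\frac{\ell\eta}{m_0^3}+\frac\eta{m_0^4}\Big).$$

The middle term is at most the last if $m_0\le1/\ell$, and at most the first otherwise. The identity $\Gamma X=-H_\Gamma-\frac N2|m|^2+\frac p2$ now gives (29).

*Proof of Theorem 1(a).* Let $C_1$ exceed the constant in (29) by one, and solve

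$$\frac{dk}{d\Gamma}=C_1k\Big(\frac1{m_0}+\frac\eta{m_0^4}\Big),\qquad k(0)=K .$$

The integral of the bracket over $[0,1-L\eta]$ is at most $\pi/2+1/L\le3$. We may therefore take $C_2=e^{3C_1}+1$, independently of $L$.

Along $E=-\frac N2(1+\Gamma^2)+k(\Gamma)p$, stationary states have $\langle\partial_\Gamma(H_\Gamma-E)\rangle\le-p$. Since $\Gamma$ decreases with $s$, the second alternative of Lemma 4 applies with $\chi=1$.

At $\Gamma=1-L\eta$ we have $\Pi\le1(H_\Gamma\le E_*)$. At $\Gamma=0$ we have $\Pi\ge1(H_z\le-N/2+Kp)$. Equation (26) thus gives $P_K\le\epsilon_*$. ∎

## VI. Short Anneals

For short times we place one pattern in superposition, as in the purified oracle method of quantum query complexity [17].

Fix the other patterns. Replace each $\xi_i^1$ by the Pauli $z$ operator of an auxiliary qubit prepared in $|+\rangle$. Expectations of $m_1$ and its powers then include the average over $\xi^1$. Let $\mathcal D$ count the auxiliary qubits in $|-\rangle$.

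We have $Nm_1=A+A^\dagger$, where $A=\sum_i\sigma_i^z\otimes|+\rangle\langle-|_i$ lowers $\mathcal D$ by one and satisfies $A^\dagger A\le N\mathcal D$. Hence $Nm_1^2$ connects $\mathcal D=n$ only to $n$ and $n\pm2$, through blocks of norm at most $C(n+1)$. All other terms of $H(s)$ commute with $\mathcal D$. Therefore

$$\partial_t\langle(\mathcal D+1)^2\rangle\le C\langle(\mathcal D+1)^2\rangle,\qquad \mathbb E\langle m_1^4\rangle\le CN^{-2}\langle(\mathcal D+1)^2\rangle\le CN^{-2}e^{CT}.$$

Summing over the patterns, the averaged probability of $\|m\|_\infty\ge1/2$ is at most $Ce^{CT}/N$.

*Proof of Theorem 2.* By (27) at $\Gamma=0$, every configuration with $H_z\le-N/2+Kp$ has $|y|^2\le CK\alpha$, and so $\|m\|_\infty\ge1/2$. Thus $\mathbb EP_K\le\delta_p+Ce^{CT}/N$, which tends to zero uniformly for $T\le(\ln N)/(2C)$. For longer times $v=O(1/\ln N)$, while $N/p$ is bounded, so (4) completes the proof. ∎

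## VII. Conclusions and Outlook

For large $p$ and small load, slow annealing of the Hopfield model is obstructed in a window of width of order $\sqrt{p/N}$ around the critical field. The state settles in a spin glass valley there, and keeps an excess energy until the end of the anneal. This already occurs for a large fixed number of patterns. It is compatible with the $N^{-1/3}$ gap at the first avoided crossing [4,5], but that gap is then not the smallest one.

At fixed load the exponential time scale in Theorem 2 is the correct one. For $s\le1-\epsilon$, the entries of $e^{-H(s)}$ lie between $e^{-C_\epsilon N}$ and $e^{C_\epsilon N}$. Hopf's inequality for positive matrices gives a gap of at least $e^{-2C_\epsilon N}$, so the adiabatic theorem applies after an exponential time [18]. The rest of the schedule raises the mean residual energy by $O(\epsilon N)$. The time needed for the linear anneal to succeed with probability $0.9$ is therefore $e^{\Theta(N)}$.

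Several questions remain. For $p\ll N$ we have no matching upper bound, and the times $\ln N\lesssim T\lesssim(N/p)^{C_0}$ are not covered. Our bounds concern a single run and do not exclude an inverse polynomial success probability. They also allow approximate retrieval with more than $(K-1)p/2$ errors. It would be interesting to know whether dissipation or nonmonotone schedules remove the bottleneck, and whether Lemma 4 can determine the energy reached in other spin glasses.

## Appendix A: Properties of the patterns

Property (P1) is the standard covariance estimate for subgaussian vectors. It holds with probability $1-2e^{-p}$ [19].

**(P2).** Take $|y|=1$ and put $u_i=\xi_i\cdot y$. Choose an $\eta$-net of the sphere with at most $(3/\eta)^p\le e^{p\ell}$ points.

Let $q_i=(|u_i|-\ell/2)_+^2$. Hoeffding's tail bound gives $\mathbb Ee^{q_i/4}\le1+Ce^{-\ell^2/16}\le1+\alpha$. Hence $\sum_iq_i\le16p\ell$ on the whole net, with probability at least $1-e^{-p}$. By (P1), $(\sum_iq_i)^{1/2}$ is $2\sqrt N$-Lipschitz in $y$. Thus $\sum_iq_i\le Cp\ell$ for all unit $y$.

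It follows that $\sum_{B(y)}u_i^2\le Cp\ell$ and $|B(y)|\le Cp/\ell$, which gives the first two claims.

For $j=4,6$, apply Hoeffding's inequality to $\min\{|u_i|,\ell\}^j$ on the same net and extend by Lipschitz continuity. The empirical mean is uniformly within $C\eta\ell^{j+1}$ of its expectation. Finally, $\mathbb Eu_i^4=3-2\sum_\mu y_\mu^4$ and $\mathbb Eu_i^6\le15$. Truncation and removal of $B(y)$ cost $O(\alpha\ell^j)$.

**(P3).** We combine the argument of Friedgut, Kalai and Naor with the small-ball method [20]. For $Z=(\xi_1\cdot m)^2-m_0^2$,

$$\mathbb EZ^2\ge(|m|^2-m_0^2)^2+2|m|^2(|m|^2-\|m\|_\infty^2),$$

$$\min_e|m-m_0e|^2\le2(|m|-m_0)^2+3(|m|^2-\|m\|_\infty^2).$$

Treating $|m|\ge m_0/2$ and $|m|<m_0/2$ separately gives

$$\mathbb EZ^2\ge c(|m|^2+m_0^2)\min_e|m-m_0e|^2 .$$

Bonami's inequality $\mathbb EZ^4\le81(\mathbb EZ^2)^2$ and the Paley–Zygmund inequality give $\Pr(Z^2\ge\frac12\mathbb EZ^2)\ge1/324$. Each of these events is a union of two half-spaces and a slab, so they form a class of VC dimension $O(p)$. With probability $1-e^{-p}$, all their empirical frequencies are within $C\eta$ of their probabilities [19]. Since $\mathbb EZ^2\le C$, (P3) follows.

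**(P4).** Put $\mathbf G=(\mathbf Q-1)/\eta$. To obtain uniformity in $N$, it suffices to treat sequences with $p\to\infty$ and $\alpha\to\alpha_*\in[0,\alpha_0]$. We use the following limits in probability.

* If $\alpha_*=0$, the spectral distribution of $\mathbf G$ tends to the semicircle law on $[-2,2]$, and its largest eigenvalue tends to $2$ [21].
* If $\alpha_*>0$, the distribution tends to the rescaled Marchenko–Pastur law, and the largest eigenvalue tends to $2+\sqrt{\alpha_*}$ [22].

The latter law tends to the semicircle law as $\alpha_*\to0$. For small $\alpha_0$, this proves the eigenvalue count. With $z=2+\zeta$, it also gives

$$\mathbf G\le2+\zeta/2,\qquad p^{-1}\mathrm{tr}(z-\mathbf G)^{-1}\le1,$$

since the semicircle value of the normalized trace is $(z-\sqrt{z^2-4})/2<1$.

Fix $I$. Let $\Xi'$ be the matrix whose rows are the patterns outside $I$, and let $\mathbf G'$ be the corresponding minor. Both bounds hold for $\mathbf G'$ by interlacing. The Schur complement of $z-\mathbf G$ on $I$ has entries

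$$z\delta_{\mu\nu}-\mathbf G_{\mu\nu}-\xi^\mu\cdot\mathbf A\xi^\nu,\qquad \mathbf A=\frac{\Xi'^{\mathsf T}(z-\mathbf G')^{-1}\Xi'}{Np}.$$

Condition on any $\Xi'$ satisfying those bounds. Then $\mathbf A$ has rank at most $p$, norm at most $4/(\zeta p)$ and trace at most $1+3\eta$. The Hanson–Wright and Hoeffding inequalities [19] give

$$|\xi^\mu\cdot\mathbf A\xi^\nu-\delta_{\mu\nu}\mathrm{tr}\mathbf A|\le\zeta/20,\qquad|\mathbf G_{\mu\nu}|\le\zeta/20\qquad(\mu,\nu\in I),$$

except with probability $C_\zeta e^{-c_\zeta p}$. This allows a union bound over the polynomially many sets $I$.

Each Schur complement is then at least $2-(1+3\eta)-0.1\ge2/3$. Equivalently, $x\cdot(z-\mathbf G)x\ge\frac23|x_I|^2$. ∎

## Appendix B: Tunneling and force estimates

*Proof of Lemma 2.* Put $\gamma=p/100$, $W_1=(E+\gamma-W)_+$ and $\tilde H=H+W_1\ge E+\gamma$. Let $P=1(H\le E)$, which we may assume is nonzero. Differentiating $e^{-u\tilde H}Pe^{uH}$ gives

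$$P=\int_0^\infty e^{-u\tilde H}W_1Pe^{uH}\,du .$$

Let $\phi(\sigma)$ be $\eta/20$ times the Hamming distance to $\{W<E+\gamma\}$. Then $e^\phi W_1=W_1$, and

$$\mathrm{Re}\,(e^\phi\tilde He^{-\phi})\ge\tilde H-2N[\cosh(\eta/20)-1]\ge E+\gamma/2 .$$

Thus $\|e^\phi e^{-u\tilde H}e^{-\phi}\|\le e^{-u(E+\gamma/2)}$, and $\|e^\phi P\|\le2\|W_1\|/\gamma\le CN^2$. ∎

*Proof of Lemma 3.* Put $\tau_i=F_i/\omega_i$. With the other spins fixed, $\tau_i$ and $1-d_i$ are anticommuting Pauli matrices. Hence $d_i^2=2d_i$, and $\pm q\tau_i\le d_i+q^2/2$ for any real function $q$ of the other spins.

With $\varphi(h)=h/\sqrt{\Gamma^2+h^2}$ as before,

$$\Lambda_i:=\sigma_i^z-\varphi(h_i)-\frac\Gamma{\omega^2}F_i=q_i\tau_i-\varphi(h_i)d_i,\qquad q_i=\frac{\Gamma(\omega^2-\omega_i^2)}{\omega_i\omega^2},$$

and $|q_i|\le C|\omega_i-\omega|$. Put $w_i=\xi_i\cdot w(m)$. The difference in (12) is $\mathrm{Re}\sum_i\langle w_i\Lambda_i\rangle+O(p)$, where the error comes from replacing $\varphi(\xi_i\cdot m)$ by $\varphi(h_i)$.

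Replace $w_i$ by $\tilde w_i=\xi_i\cdot w(m-\xi_i\sigma_i^z/N)$, which does not involve spin $i$. Since $|w_i-\tilde w_i|\le\alpha\|\nabla w\|\le\eta$, this costs at most

$$\eta\sum_i\langle\Lambda_i^2\rangle^{1/2}\le C\eta\sqrt{N\mathcal W}\le C\mathcal W .$$

The sites with $|\tilde w_i|\le2\ell$ contribute at most $C\ell\sum_i\langle d_i+q_i^2\rangle$. The others lie in $B(w(m))$ and have $|\tilde w_i|\le2|w_i|$. On these sites use $\pm\Lambda_i\le|q_i|+2$. By (P2) and Cauchy–Schwarz, they contribute at most

$$C\ell\sqrt p\,\Big\langle\Big(\sum_iq_i^2\Big)^{1/2}+\sqrt p\Big\rangle\le C\ell\,\mathcal W .$$

If $|\tilde w_i|\le1$ always, no splitting is needed and the factor $\ell$ is absent. ∎

## Appendix C: Propagation of the energy bound

We prove Lemma 4. Primes on $S$, $\Pi$ and $Z$ denote derivatives in $s$, so that $\|S'\|,\|S''\|\le C\alpha^{-11}$. Call an operator *tiny* if its norm is at most $N^Ce^{-c(Np)^{1/4}}$. All exponents of $\alpha$ below are absolute.

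In the equation

$$\partial_t\langle\Pi\rangle=i\langle[H,\Pi]\rangle+\dot s\langle\Pi'\rangle ,$$

the first term is controlled by (13). Its integral gives the last term of (4). We treat the second term in three steps.

**Commutators contribute little.** For any differentiable $Z(s)$, integration by parts on a time interval gives

$$\int\dot s\,\langle i[H,Z]\rangle\,dt=\big[\dot s\langle Z\rangle\big]-\int\big(\ddot s\langle Z\rangle+\dot s^2\langle Z'\rangle\big)dt=O\Big(v\sup_s(\|Z\|+\|Z'\|)\Big). \tag{C1}$$

Write $B_1\equiv B_2$ if $B_1-B_2$ is a tiny operator plus $[H,Z]$, with $\|Z\|,\|Z'\|\le\alpha^{-C}$.

**Reduction to the energy shell.** For $j=f$ or $g$, write $j'(u)=\int\hat j(k)e^{iku}dk$, where $\hat j$ is a Schwartz function. Define

$$D_j[B]=\int\hat j(k)\int_0^1e^{i\vartheta kS}Be^{i(1-\vartheta)kS}\,d\vartheta\,dk .$$

Then $\partial_sj(S)=D_j[S']$ and $[j(S),B]=[S,D_j[B]]$. Integration by parts in $\vartheta$ gives $D_f[B]-Bf'(S)=[S,Z]$, where $Z$ is the same integral with an extra factor $ik(1-\vartheta)$. For the operators $B$ used below, Duhamel's formula bounds these integrals and their derivatives by $\alpha^{-C}$.

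By (13) and Duhamel's formula, the commutators of $\chi$ with $S$, with $S'$, and with fixed smooth compactly supported functions of $S$ are tiny on the range of $1(S\le1)$. Suppressing the argument $S$, we obtain

$$\Pi'=2\,\mathrm{Re}\big(D_f[S']\chi f\big)\equiv2\,\mathrm{Re}\big(S'f'\chi f\big)\equiv-\mathrm{Re}\big(\chi S'\chi g^2\big)\equiv-g\chi S'\chi g .$$

Up to $\epsilon_*$, the change of $\langle\Pi\rangle$ is therefore

$$-\int\dot s\,\langle\phi_t|S'|\phi_t\rangle\,dt,\qquad\phi_t=\chi g(S)\psi(t). \tag{C2}$$

**Time averages are stationary.** Divide the range of $s$ into $O(\alpha^{-13})$ intervals $I$ of length at most $\alpha^{13}$. Fix $s_I\in I$ and put

$$\rho_I=\int_{s(t)\in I}|\phi_t\rangle\langle\phi_t|\,\dot s\,dt .$$

This operator is nonnegative because the schedule is monotone. The intervals with $\mathrm{tr}\rho_I\le\alpha^{-30}v+e^{-c'(Np)^{1/4}}$, for a small $c'>0$, contribute at most $\epsilon_*$ to (C2) in total. On each remaining interval, we claim that $\rho_I/\mathrm{tr}\rho_I$ is stationary for $\hat H(s_I)$ at energy $E(s_I)$.

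For (S1), replace $S$ on the support of $g$ by a smooth compactly supported function of $S$ bounded by $2$, and commute it through $\chi$. This gives $\|S\phi_t\|\le2\|\phi_t\|$ up to a tiny error. Moving from $s$ to $s_I$ changes $\hat H-E$ by $O(N\alpha^{13})$.

For (S3), apply Lemma 2 to $\hat H(s)$, with the diagonal operator $W-CN\alpha^{13}$ and the energy $E(s)+N\alpha^{11}$.

For (S2), let $A=w\cdot Y$. By (P1), $\sum_ih_i^2\le CN$ and $|F|^2\le CN^2$. Equation (11) at $\Gamma=0$ and $\Gamma=1$ then shows that

$$\|A\|+\|[H_z,A]\|+\|[X,A]\|\le CN/\alpha .$$

Up to a tiny operator, $g\chi[\hat H,A]\chi g=[\hat H,g\chi A\chi g]$. By (C1), the integral of $\dot s\langle\phi_t|[\hat H(s),A]|\phi_t\rangle$ over the interval has modulus at most $N\alpha^{-13}v$ plus a tiny error. Replacing $s$ by $s_I$ costs at most $CN\alpha^{12}\,\mathrm{tr}\rho_I$. Dividing by $\mathrm{tr}\rho_I$ proves (S2).

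Under the first hypothesis of the lemma, it follows that $\mathrm{tr}(\rho_IS'(s_I))\le-\alpha^{-6}\,\mathrm{tr}\rho_I$. The operator $S'$ varies by only $O(\alpha^2)$ on $I$, so this interval contributes a nonnegative amount to (C2). Under the second hypothesis the sign is reversed. Summing over the intervals proves the lemma. ∎

## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. Lett. **55**, 1530 (1985).

[3] H. Nishimori and Y. Nonomura, *Quantum effects in neural networks*, J. Phys. Soc. Jpn. **65**, 3780 (1996).

[4] S. Knysh, Nat. Commun. **7**, 12370 (2016); arXiv:1506.08608.

[5] R. Xie and A. Kamenev, *Quantum Hopfield model with dilute memories*, arXiv:2405.13240.

[6] Y. W. Koh, *Effects of dynamical paths on the energy gap and the corrections to free energy in path integrals of mean-field quantum spin systems*, arXiv:1803.08632.

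[7] Y. Seki and H. Nishimori, *Quantum annealing with antiferromagnetic transverse interactions for the Hopfield model*, arXiv:1410.0450.

[8] E. J. Crosson and D. A. Lidar, *Prospects for quantum enhancement with diabatic quantum annealing*, arXiv:2008.09913.

[9] W. van Dam, M. Mosca and U. Vazirani, Proc. 42nd FOCS, 279 (2001); E. Farhi, J. Goldstone, S. Gutmann and D. Nagaj, Int. J. Quantum Inf. **6**, 503 (2008).

[10] A. H. Moosavian, S. S. Kahani and S. Beigi, *Limits of short-time evolution of local Hamiltonians*, arXiv:2104.12808.

[11] J. Bringewatt, M. Jarret and T. C. Mooney, *On the stability of solutions to Schrödinger's equation short of the adiabatic limit*, arXiv:2303.13478.

[12] J. E. Avron and A. Elgart, *Adiabatic theorem without a gap condition*, Commun. Math. Phys. **203**, 445 (1999).

[13] E. Mourre, Commun. Math. Phys. **78**, 391 (1981); I. M. Sigal and A. Soffer, Ann. Math. **126**, 35 (1987).

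[14] C. S. Morawetz, Proc. R. Soc. Lond. A **306**, 291 (1968).

[15] J. M. Combes and L. Thomas, Commun. Math. Phys. **34**, 251 (1973).

[16] A. Bovier and V. Gayrard, Probab. Theory Relat. Fields **107**, 61 (1997).

[17] M. Zhandry, *How to record quantum queries, and applications to quantum indifferentiability*, CRYPTO 2019.

[18] E. Hopf, J. Math. Mech. **12**, 683 (1963); S. Jansen, M.-B. Ruskai and R. Seiler, J. Math. Phys. **48**, 102111 (2007).

[19] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[20] E. Friedgut, G. Kalai and A. Naor, Adv. Appl. Math. **29**, 427 (2002); S. Mendelson, J. ACM **62**, 21 (2015).

[21] Z. D. Bai and Y. Q. Yin, Ann. Probab. **16**, 863 (1988); B. B. Chen and G. M. Pan, Bernoulli **18**, 1405 (2012).

[22] V. A. Marchenko and L. A. Pastur, Mat. Sb. **72**, 507 (1967); Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah, Probab. Theory Relat. Fields **78**, 509 (1988).
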